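\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SEP}[1]{\ensuremath{\mathrm{(SEP}_{#1}\mathrm{)}}}
\newcommand{\MIN}[1]{\ensuremath{\mathrm{(MIN}_{#1}\mathrm{)}}}

\begin{document}

\title{The Cost of the Robust SVM Game in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust SVM training in a Banach space can be posed as a game between two players, each of whom knows one class. We determine how much they must communicate. In every normed space of dimension $d$, a hyperplane whose margin is within $\varepsilon$ of the best can be found with $O(\kappa d/\varepsilon)$ bits, where $\kappa=O(\log d)$ is at most the $K$-convexity constant. The same bound holds for minimizing any sum of two Lipschitz convex functions. Conversely, in every such space, every protocol needs $\Omega(d/\varepsilon)$ bits for small $\varepsilon\ge 1/d$. The norm therefore changes the cost by at most a logarithmic factor. In infinite dimension, we construct a splitting scheme with rate $O(1/T)$ in every UMD space, and we show that the regret bound behind it characterizes these spaces.
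\end{abstract}

\section{Introduction}

Training a Support Vector Machine (SVM) amounts to finding the closest points of two convex hulls \cite{BB}. Large margin classification was carried over to Banach spaces in \cite{DL}. Sbihi and Couellan \cite{SC} showed that the closest point description survives there when every observation is replaced by a convex uncertainty set. Extending \cite{Cou}, they identified the closest pairs with the Nash equilibria of a game in which each player holds one class, and they suggested using this game to separate data without pooling them. Their analysis does not say how much the players must tell each other, or how the answer depends on the norm. These are the questions studied here.

Two-party learning of halfspaces from finitely many exact points is treated in \cite{DPSV,KLMY,BKMS}. An uncertainty set may have infinitely many extreme points, so the robust problem is closer to the model of Tsitsiklis and Luo \cite{TL}, in which each player holds an arbitrary convex function on $\R^d$. In that model cutting planes cost about $d^2$ bits \cite{TL,VWW}. For a general norm, Euclidean splitting \cite{LM} in John's ellipsoid costs about $d^{3/2}/\varepsilon$ bits. Mirror methods \cite{Nem} need a good prox-function, and their rates depend on the geometry. The unconditional lower bounds of \cite{TL,KA} grow only logarithmically with $1/\varepsilon$, and those of \cite{VWW,Gha} concern exact or relative error problems with integer data. Lower bounds that reflect accelerated rates have been proved for restricted local computations \cite{AS} and for matrix-vector queries \cite{DEM}.

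Our main result is that the geometry hardly matters. In \emph{every} normed space $X$ of large dimension $d$, and for $1/d\le\varepsilon\le c$, the optimal number of bits lies between
\[
c\,\frac d\varepsilon\qquad\mbox{and}\qquad C\,\kappa(X)\,\frac d\varepsilon ,\qquad\mbox{where }\kappa(X)\le C\log(d+1).
\]
Here and below $c,C>0$ are absolute constants. The parameter $\kappa$ stays bounded over the subspaces of any Banach space of nontrivial type. This includes $L^p$ and the Sobolev spaces for $1<p<\infty$, where the cost is thus exactly of order $d/\varepsilon$.

Section \ref{sec:problem} fixes the model. Sections \ref{sec:detour} and \ref{sec:upper} prove the upper bound, by a protocol in which each player sends one small integer per round. Section \ref{sec:lower} proves the lower bound, with no restriction on messages, rounds or local computation. Section \ref{sec:umd} turns to infinite dimension and counts exchanges of vectors. There we obtain the Hilbertian rate $1/T$ in every UMD space, although the standard analysis with uniformly convex prox-functions loses a power of $T$ already in $L^p$, $p\ne2$. Overlapping classes are treated in Section \ref{sec:soft}.

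\section{Problem statement}\label{sec:problem}

Let $X$ be a real Banach space, $\ip{\cdot}{\cdot}$ the duality product, and $B$, $B^*$ the closed unit balls of $X$ and $X^*$. The data are nonempty weakly compact convex sets $K_1,\dots,K_m\subset B$ with labels $y_i\in\{-1,1\}$, both labels being present. Player 1 knows $C_1=\mathrm{co}\bigcup_{y_i=1}K_i$ and player 2 knows $C_2=\mathrm{co}\bigcup_{y_i=-1}K_i$. Any two nonempty weakly compact convex subsets of $B$ can occur. Put
\[
\sigma_K(w)=\max_{x\in K}\ip{x}{w},\qquad \mar(w)=-\sigma_{C_1}(-w)-\sigma_{C_2}(w).
\]
Up to a rescaling of $w$, the robust SVM is the problem
\[
\mathrm{(R\mbox{-}SVM)}\qquad \max_{w\in B^*}\ \mar(w),
\]
whose value is $\delta=\dist(C_1,C_2)$ by the Hahn--Banach theorem.

Until Section \ref{sec:umd}, $X$ has finite dimension $d$. For $0<\gamma,\varepsilon\le1$ we consider two tasks.
\begin{itemize}
\item \SEP{\gamma}: given that $\delta\ge\gamma$, output $(w,b)\in X^*\times\R$ such that $\ip{\cdot}{w}+b$ is positive on $C_1$ and negative on $C_2$.
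\item \MIN{\varepsilon}: the players hold convex $1$-Lipschitz functions $f$ and $g$ on $B$. Output $x\in B$ with $(f+g)(x)\le\min_B(f+g)+\varepsilon$.
\end{itemize}
A \emph{protocol} is a randomized two-party protocol in the usual sense. There are public and private coins. Each bit is a Borel function of the sender's input, the coins that the sender sees, and the earlier bits. The output is determined by the transcript and the public coins, and must be correct with probability at least $2/3$ on each admissible input. The \emph{cost} is the maximal number of bits sent.

A choice of basis identifies $X$ and $X^*$ with $\R^d$, and the duality product with the dot product. With $G$ a standard Gaussian vector, set
\[
\kappa(X)=\frac1d\,\inf\ \E\|G\|_X\;\E\|G\|_{X^*},
\]
the infimum being over all bases. Clearly $\kappa(X^*)=\kappa(X)$, and $\kappa(X)\ge(\E|G|)^2/d\ge1/2$ by Cauchy--Schwarz, where $|\cdot|$ is the Euclidean norm. By a theorem of Figiel and Tomczak-Jaegermann \cite{FT}, $\kappa(X)$ is at most the Gaussian $K$-convexity constant of $X$. By theorems of Pisier, this constant is at most $C\log(d+1)$, and it is bounded over the subspaces of any space of nontrivial type \cite[Chapters 2 and 3]{Pis}. The canonical bases give $\kappa\le\sqrt{2\log(2d)}$ for $\ell_1^d$ and $\ell_\infty^d$, and $\kappa\le2$ for the nuclear and operator norms on square matrices.

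\section{A splitting detour}\label{sec:detour}

Choose a basis that is optimal within a factor $2$, and rescale it so that $\E\|G\|_X=\E\|G\|_{X^*}$. Let $Z=B\times B^*\subset\R^{2d}$ and let $\sigma$ be its support function. From now on $G$ is standard Gaussian in $\R^{2d}$. Then
\begin{equation}\label{eq:omega}
\omega:=\E\,\sigma(G)\qquad\mbox{satisfies}\qquad \omega^2\le8\kappa(X)\,d .
\end{equation}

Given $z=(x,w)\in Z$, each player can take a \emph{Euclidean} proximal step, as in projective splitting \cite{ES}:
\begin{equation}\label{eq:prox}
a=\operatorname*{argmin}_{u\in B}\ f(u)+\tfrac12|u-x-w|^2,\qquad
a'=\operatorname*{argmin}_{u\in B}\ g(u)+\tfrac12|u-x+w|^2 .
\end{equation}
Put $p=x-a$, $p'=x-a'$ and
\begin{equation}\label{eq:h}
h=(-p,p),\qquad h'=(-p',-p'),\qquad P=|p|^2+|p'|^2=\tfrac12(|h|^2+|h'|^2).
\end{equation}

\begin{lemma}\label{lem:prox}
For every $z'=(x',w')\in Z$,
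\[
f(a)+g(a')-(f+g)(x')+\ip{a'-a}{w'}\ \le\ (h+h')\cdot(z'-z)-P .
\]
\end{lemma}

\begin{proof}
By optimality in (\ref{eq:prox}), $p+w$ is a subgradient of $f$ at $a$ relative to $B$, and $p'-w$ is one of $g$ at $a'$. So the left side is at most
\[
(p+w)\cdot(x-x'-p)+(p'-w)\cdot(x-x'-p')+(p-p')\cdot w' .
\]
This equals $(p+p')\cdot(x-x')+(p-p')\cdot(w'-w)-P$.
\end{proof}

The term $-P$ will pay for the error made by transmitting one random coordinate of $h$ and $h'$. This error spreads over all directions, so its effect on a potential is governed by the Laplacian. Gaussian smoothing, used in online learning in \cite{ALST}, controls the Laplacian whatever the shape of $Z$. Define
\[
\varphi(\theta)=\E\,\sigma(\theta+32\omega G),\qquad\theta\in\R^{2d}.
\]
This function is smooth and convex, with $\sigma\le\varphi$, $\varphi(0)=32\omega^2$ and $\nabla\varphi\in Z$. To \emph{round} a real number to $s\mathbb Z$ means to replace it at random by one of its two neighbours in $s\mathbb Z$, preserving its mean.

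\begin{lemma}\label{lem:smooth}
Let $h\in\R^{2d}$, $s>0$, and let $\xi$ be the rounding of $G\cdot h$ to $s\mathbb Z$. Then $\E|\xi|\le|h|$, and for all $\theta\in\R^{2d}$, $t\in\R$ and $\alpha\in\{0,1\}$,
\[
\E\,\varphi\big(\theta+t(\xi G-\alpha h)\big)\le\varphi(\theta)+t(1-\alpha)\,h\cdot\nabla\varphi(\theta)+\frac{t^2}{128}\,(8|h|^2+s^2).
\]
\end{lemma}

\begin{proof}
Rounding never reverses a sign, so $\E|\xi|=\E|G\cdot h|\le|h|$. Let $\lambda=32\omega$. For a fixed real $u$, the subadditivity of $\sigma$ gives
\begin{equation}\label{eq:heat}
\E\,\varphi(\theta+uG)=\E\,\sigma\big(\theta+\sqrt{\lambda^2+u^2}\,G\big)\le\varphi(\theta)+\big(\sqrt{\lambda^2+u^2}-\lambda\big)\omega\le\varphi(\theta)+\frac{u^2}{64}.
\end{equation}
Letting $u\to0$ shows that $\tr\nabla^2\varphi\le1/32$. Since $\varphi$ is convex, $\nabla^2\varphi\preceq I/32$.

We may assume $h\ne0$. Write $G=\zeta e+G'$ with $e=h/|h|$ and $G'\perp e$. The pair $(\xi,\zeta)$ is independent of $G'$. Condition on this pair. By Jensen's inequality, replacing $G'$ by an independent standard Gaussian vector of $\R^{2d}$ can only increase the expectation of $\varphi$. Hence (\ref{eq:heat}) and the Hessian bound show that the conditional expectation of $\varphi(\theta+t(\xi G-\alpha h))$ is at most
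\[
\varphi(\theta)+t(\xi\zeta-\alpha|h|)\,e\cdot\nabla\varphi(\theta)+\frac{t^2}{64}\Big((\xi\zeta-\alpha|h|)^2+\xi^2\Big).
\]
Now $\E[\xi\mid\zeta]=|h|\zeta$ and $\E[\xi^2\mid\zeta]\le|h|^2\zeta^2+s^2/4$. Therefore $\E\,\xi\zeta=|h|$, $\E\,\xi^2\le|h|^2+s^2/4$ and $\E(\xi\zeta-\alpha|h|)^2\le\E\,\xi^2\zeta^2\le3|h|^2+s^2/4$. The claim follows.
\end{proof}

\section{A protocol for every norm}\label{sec:upper}

\begin{theorem}\label{thm:upper}
In every normed space $X$ of dimension $d$, each of the following tasks has a protocol of cost at most $C\kappa(X)d/\varepsilon$:
\begin{enumerate}
\item the task \MIN{\varepsilon};
\item finding $w\in B^*$ with $\mar(w)\ge\delta-\varepsilon$, and the task \SEP{\varepsilon};
\item providing each player $i$ with a point $x_i\in C_i$ such that $\|x_1-x_2\|\le\delta+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T=\lceil1536\,\omega^2/\varepsilon\rceil$, $s=32\omega/\sqrt T$ and $\theta_0=0$. For $t=0,\dots,T-1$ the players proceed as follows.
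\begin{itemize}
\item Both compute $z_t=\nabla\varphi(\theta_t)$ and read a new public Gaussian vector $G_t$.
\item Using (\ref{eq:prox}) and (\ref{eq:h}) at $z_t$, player 1 computes $a_t,h_t$ and player 2 computes $a'_t,h'_t$.
\item They round $G_t\cdot h_t$ and $G_t\cdot h'_t$ to $\xi_t,\xi'_t\in s\mathbb Z$ and exchange the integers $\xi_t/s$ and $\xi'_t/s$. An integer $j$ is sent in unary, with $|j|+2$ bits.
\item Both set $\theta_{t+1}=\theta_t+(\xi_t+\xi'_t)G_t$.
\end{itemize}
Let $\bar a,\bar a'$ be the averages of the $a_t$ and of the $a'_t$. Since $g$ is $1$-Lipschitz,
\[
\Delta:=f(\bar a)+g(\bar a')+\|\bar a'-\bar a\|-\min_B(f+g)\ \ge\ (f+g)(\bar a)-\min_B(f+g)\ \ge\ 0 .
\]
Sum Lemma \ref{lem:prox} over $t$, taking for $x'$ a minimizer and for $w'$ a norming functional of $\bar a'-\bar a$. With $\Gamma_t=\sum_{j<t}(h_j+h'_j)$, convexity gives
\begin{equation}\label{eq:gap}
T\Delta\le\sigma(\Gamma_T)-\sum_t(h_t+h'_t)\cdot z_t-\sum_tP_t .
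\end{equation}

As in \cite{NJLS}, we control the accumulated noise $N_t=\Gamma_t-\theta_t$ by a second copy of the potential. We use $\varphi(\theta+u+u')\le\frac12\varphi(\theta+2u)+\frac12\varphi(\theta+2u')$. Lemma \ref{lem:smooth}, with multiplier $2$ and $\alpha=0$, and then with multiplier $-2$ and $\alpha=1$, yields conditionally on the past
\begin{align*}
\E\,\varphi(\theta_{t+1})&\le\varphi(\theta_t)+(h_t+h'_t)\cdot z_t+P_t/4+s^2/32,\\
\E\,\varphi(N_{t+1})&\le\varphi(N_t)+P_t/4+s^2/32 .
\end{align*}
Sum these inequalities and insert $\sigma(\Gamma_T)\le\varphi(\theta_T)+\varphi(N_T)$ in (\ref{eq:gap}). We obtain
\begin{equation}\label{eq:master}
T\,\E\Delta+\frac12\,\E\sum_tP_t\ \le\ 64\omega^2+\frac{s^2T}{16}\ =\ 128\,\omega^2\ =\ \frac{s^2T}{8}.
\end{equation}

This inequality bounds both the error and the length of the transcript. First, $\E\Delta\le\varepsilon/12$, so $\Delta\le\varepsilon/2$ with probability at least $5/6$. Second, the number of bits is $4T+\sum_t(|\xi_t|+|\xi'_t|)/s$, and
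\[
\E\sum_t\frac{|\xi_t|+|\xi'_t|}{s}\le\frac2s\,\E\sum_t\sqrt{P_t}\le\frac2s\Big(T\,\E\sum_tP_t\Big)^{1/2}\le T .
\]
The players abort if more than $10T$ bits are needed, which has probability at most $1/6$. Otherwise player 1 announces the point nearest to $\bar a$ in a fixed $\varepsilon/4$-net of $B$ with at most $(1+8/\varepsilon)^d$ elements. As $f+g$ is $2$-Lipschitz, this solves \MIN{\varepsilon}. By (\ref{eq:omega}) the cost is at most $C\kappa(X)d/\varepsilon$.

For the second item, apply the first in $X^*$ to $f(w)=\sigma_{C_1}(-w)$ and $g(w)=\sigma_{C_2}(w)$, with accuracy $\varepsilon/2$. If $\delta\ge\varepsilon$, the output satisfies $\mar(w)\ge\varepsilon/2$. Player 1 then uses $O(\log(2/\varepsilon))$ bits to announce a number $u$ within $\varepsilon/8$ of $\min_{C_1}\ip{\cdot}{w}$, and $b=\varepsilon/4-u$ is a valid offset.

For the third item, apply the first to $f=\dist(\cdot,C_1)$ and $g=\dist(\cdot,C_2)$, whose sum has minimum $\delta$. Each player takes a point of its own set nearest to the output.
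\end{proof}

\section{A lower bound for every norm}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $X$ be any normed space of dimension $d\ge C$, and let $\gamma\le c$. Every protocol for \SEP{\gamma} has cost at least $c\,d\min(1/\gamma,d)$.
\end{theorem}

We shall encode independent Haar matrices $U,V\in\mathrm U(n)$ in the two sets, so that a separating hyperplane reveals a vector involving high powers of $W=VU$. Much of such a vector lies in representations whose averages over large sets are very small, and a short transcript cannot see this part. Estimates of this general kind, known as level-$k$ inequalities, appear for the sphere in \cite{KR} and for compact groups in \cite{EKLM}. The one needed here draws an extra gain from antisymmetry, and we prove it directly.

Let $\mu$ be the Haar probability and $\eta=2^{-16}$. Fix integers $n,r$ with $200\le2r\le\eta n$, and put $\nu=200/(\eta n)\le1$. For $1\le l\le k\le n$, let $\pi_{k,l}$ be the irreducible representation of $\mathrm U(n)$ with hook diagram $(k-l+1,1^{l-1})$. We use the following classical facts.
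\begin{enumerate}
\item[(F1)] $\Lambda^i\C^n\otimes\Sym^j\C^n$ is multiplicity free, and $\pi_{k,l}$ occurs in $\Lambda^l\C^n\otimes\Sym^{k-l}\C^n$. For $j\le n$, each irreducible component of $(\C^n)^{\otimes j}$ has dimension at least $\binom nj$, as one sees by counting tableaux with distinct entries. Moreover $\tr W^k=\sum_{l=1}^k(-1)^{l-1}\tr\pi_{k,l}(W)$. See \cite[Chapter I]{Mac}.
\item[(F2)] $\E|\tr W^k|^2=\min(k,n)$ for all $k\ge1$ \cite{DE}.
\item[(F3)] If $F$ is $1$-Lipschitz for the Hilbert--Schmidt distance, then $\mu(F\ge\E F+u)\le e^{-(n-2)u^2/24}$ for $u\ge0$ \cite[Theorem 5.17]{Mec}. For our $n$ this is at most $e^{-nu^2/25}$.
\end{enumerate}

\begin{lemma}\label{lem:hook}
Let $k\le\eta n$ and $k/2<l\le k$. For every Borel set $A\subset\mathrm U(n)$ of positive measure,
\[
\Big\|\frac1{\mu(A)}\int_A\pi_{k,l}\,d\mu\Big\|_{\HS}^2\le2\cdot8^{-k}\Big(\frac3{\mu(A)}\Big)^{\nu}.
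\]
\end{lemma}

\begin{proof}
Let $a$ be an operator on $F=\Lambda^l\C^n\otimes\Sym^{k-l}\C^n$ with $\|a\|_{\HS}=1$, extended by zero to $(\C^n)^{\otimes k}$. Put $p(U)=\tr(aU^{\otimes k})$. By (F1), duality and Cauchy--Schwarz, it suffices to bound the mean of $|p|^2$ on $A$ by the right side.

For $S\subset\{1,\dots,k\}$ let $i=|S\cap\{1,\dots,l\}|$, $j=|S|-i$ and $F_S=\Lambda^i\C^n\otimes\Sym^j\C^n\subset(\C^n)^{\otimes S}$. For any matrix $D$, let $\rho_S(D)$ be the restriction of $D^{\otimes S}$ to $F_S$. Since $F\subset F_S\otimes F_{S^c}$, expanding the tensor power gives
\begin{equation}\label{eq:expand}
p(Y+D)=\sum_S\tr\big(a_S(Y)\rho_S(D)\big),
\end{equation}
where $a_S(Y)$ is the partial trace of $a(I\otimes\rho_{S^c}(Y))$ over $F_{S^c}$. The entries of $a_S(Y)$ are the numbers $\tr(a_{\alpha\beta}\rho_{S^c}(Y))$, where the $a_{\alpha\beta}$ are the blocks of $a$. So (F1) and Schur orthogonality give
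\[
\int\|a_S(Y)\|_{\HS}^2\,d\mu(Y)\le\binom n{k-|S|}^{-1}\le\eta^{k-|S|}.
\]
By Markov's inequality, the closed set
\[
\mathcal G=\Big\{Y\in\mathrm U(n):\ \sum_S\eta^{|S|-k}\|a_S(Y)\|^2_{\HS}\le2^{k+1}\Big\}
\]
has measure at least $1/2$.

Let $t=t(U)$ be the Hilbert--Schmidt distance from $U$ to $\mathcal G$, and write $U=Y+D$ with $Y\in\mathcal G$ and $\|D\|_{\HS}=t$. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $D^*D$ lie in $[0,4]$ and sum to $t^2$. In terms of the elementary and complete symmetric polynomials, $\|\rho_S(D)\|_{\HS}^2=e_i(\lambda)h_j(\lambda)$. Their generating functions give
\[
e_i(\lambda)\le\eta^i\prod_\alpha(1+\lambda_\alpha/\eta)\le\eta^ie^{t^2/\eta},\qquad
h_j(\lambda)\le8^j\prod_\alpha(1-\lambda_\alpha/8)^{-1}\le8^je^{t^2/4}.
\]
Since $k-|S|+i\ge l>k/2$, applying Cauchy--Schwarz to (\ref{eq:expand}) yields
\begin{equation}\label{eq:pointwise}
|p(U)|^2\le2^{k+1}\cdot2^k\cdot\eta^{k/2}\,8^k\,e^{2t^2/\eta}=2\cdot8^{-k}\big(e^{nt^2/100}\big)^{\nu}.
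\end{equation}

As $t$ vanishes on $\mathcal G$, (F3) applied to $-t$ shows that $(\E t)^2\le25\log2/n$. Applied to $t$, it shows that $\E\exp(n(t-\E t)_+^2/50)\le2$. Hence $\E e^{nt^2/100}\le2\sqrt2\le3$. The mean of $e^{nt^2/100}$ on $A$ is therefore at most $3/\mu(A)$. We conclude from (\ref{eq:pointwise}) by Jensen's inequality.
\end{proof}

Fix a unit vector $e\in\C^n$ and write $(\cdot,\cdot)$ for the Hermitian product. Put $\varrho=2^{-1/(2r)}$ and $\tau=\sqrt{1-\varrho^2}$, so that $1-\varrho\ge1/(4r)$ and $\tau^2\ge1/(2r)$. Define
\[
x_\star=\tau(I-\varrho W)^{-1}e=\sum_{k\ge0}\tau\varrho^kW^ke,\qquad W=VU .
\]
The law of $W$ is invariant under multiplication by unimodular scalars, so functions of different degrees of homogeneity are orthogonal in $L^2$. In particular $\E|x_\star|^2=1$.

\begin{lemma}\label{lem:resolvent}
\begin{enumerate}
\item $\E(|x_\star|^2-1)^2\le2^{-14}$.
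\item Let $\Pi$ be a partition of $\mathrm U(n)^2$ into $N$ Borel rectangles, with $\log_2(9N)\le\eta rn/100$. If $\hat x$ is constant on each rectangle, then $\E|\hat x-x_\star|^2\ge1/25$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|x_\star|^2=\sum_{k\in\mathbb Z}\varrho^{|k|}(W^ke,e)$, and the terms are orthogonal. By invariance under conjugation we may average over $e$. With (F2), this gives for $k\ne0$
\[
\E|(W^ke,e)|^2=\frac{n+\E|\tr W^k|^2}{n(n+1)}\le\frac2n .
\]
So the variance of $|x_\star|^2$ is at most $4/(n\tau^2)\le8r/n\le2^{-14}$.

For the second item, let $r\le k<2r$. Define matrices $J_{k,l}(W)$ by
\[
\tr\big(HJ_{k,l}(W)\big)=\tr\big(d\pi_{k,l}(H)\,\pi_{k,l}(W)\big)\qquad\mbox{for all }H\in\C^{n\times n}.
\]
Differentiating the character identity in (F1) along $e^{uH}W$ gives
\[
W^ke=\sum_{l=1}^k\psi_{k,l},\qquad\psi_{k,l}=\frac{(-1)^{l-1}}kJ_{k,l}(W)e .
\]
The coordinates of $\psi_{k,l}$ are matrix coefficients of $\pi_{k,l}$, so these functions are mutually orthogonal.

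Let $E_{\alpha\beta}$ be the matrix units. By Schur orthogonality, $\E\|J_{k,l}\|_{\HS}^2$ is the normalized trace of $\sum_{\alpha,\beta}d\pi_{k,l}(E_{\beta\alpha})\,d\pi_{k,l}(E_{\alpha\beta})$. On $(\C^n)^{\otimes k}$ the corresponding operator is $kn\,I$ plus a sum of $k(k-1)$ transpositions, so its norm is at most $kn+k^2$. Since $J_{k,l}$ is equivariant under conjugation, $\E|J_{k,l}e|^2=\E\|J_{k,l}\|^2_{\HS}/n$. It follows that $\E|\psi_{k,l}|^2\le(1+\eta)/k$. Therefore $\psi_k=\sum_{l>k/2}\psi_{k,l}$ satisfies
\[
\E|\psi_k|^2\ge1-(1+\eta)/2\ge1/4 .
\]

Conditionally on a rectangle $R$ of positive probability, $U$ and $V$ are independent, and $\pi_{k,l}(W)=\pi_{k,l}(V)\pi_{k,l}(U)$. For a unit vector $u$, the operator $d\pi_{k,l}(eu^*)$ has norm at most $k$. Lemma \ref{lem:hook}, applied to both sides of $R$, thus gives $|\E[\psi_{k,l}\mid R]|\le2\cdot8^{-k}(9/\Prob(R))^{\nu/2}$. We sum over $l$ and use $2k\le2^k$ and $\sum_R\Prob(R)^{1-\nu}\le N^\nu$ to get
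\[
\big\|\E[\psi_k\mid\Pi]\big\|_{L^2}\le4^{-k}(9N)^{\nu/2}\le4^{-k}2^r\le2^{-k}.
\]

Put $\psi=\sum_{k=r}^{2r-1}\tau\varrho^k\psi_k$. The squares of the coefficients sum to $1/4$, so $\|\psi\|_{L^2}\ge1/4$. Also $\E(x_\star,\psi)=\|\psi\|_{L^2}^2$ and $\|\E[\psi\mid\Pi]\|_{L^2}\le2^{1-r}$. The best choice of $\hat x$ is $\E[x_\star\mid\Pi]$, for which $|\E(\hat x,\psi)|=|\E(x_\star,\E[\psi\mid\Pi])|\le2^{1-r}$. Testing $x_\star-\hat x$ against $\psi$ gives $\|x_\star-\hat x\|_{L^2}\ge1/4-2^{3-r}\ge1/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $n=\lfloor d/10\rfloor$ and let $\mathcal H=\C^n\times\C^n\times\R$, a real Euclidean space of dimension at most $d/2$. Milman's quotient of subspace theorem \cite{Mil} provides an absolute constant $M$, a subspace $X_0\subset X$ and a linear map $Q:X_0\to\mathcal H$ with
\[
M^{-1}B_{\mathcal H}\subset Q(B\cap X_0)\subset B_{\mathcal H}.
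\]
Let $r=\lfloor\min\{1/(384M\gamma),\,\eta n/2\}\rfloor$. Then $r\ge100$ for a suitable choice of the constants in the theorem. With $\alpha=1/(32r)$, consider the flat ellipsoids
\[
L_1=\{(-U^*u,\,u,\,\alpha):|u|\le1\},\qquad L_2=\{(v,\,-\varrho V^*v,\,-\tau\,\mathrm{Re}(v,e)):|v|\le1\}.
\]
They lie in $2B_{\mathcal H}$. Give player $i$ the set $C_i=\{a\in B\cap X_0:4MQa\in L_i\}$.

\emph{Separators reveal $x_\star$.} For $\tilde w=(x,y,t)\in\mathcal H$,
\begin{equation}\label{eq:margin}
\min_{L_1}\tilde w-\max_{L_2}\tilde w=\alpha t-|y-Ux|-|x-\varrho Vy-\tau te|.
\end{equation}
If this is positive, then $t>0$ and $|(I-\varrho W)x-\tau te|<\alpha t$. Hence
\begin{equation}\label{eq:reveal}
|x/t-x_\star|\le\alpha/(1-\varrho)\le1/8 .
\end{equation}
Suppose now that $w\in X^*$ is strictly larger on $C_1$ than on $C_2$. Let $w'\in X_0^*$ be a norm preserving extension of $w|_{\ker Q}$, and define $\tilde w$ by $\tilde w\circ Q=w-w'$ on $X_0$. Any point of $L_i$ equals $4MQa_i$ for some $a_i$ with $\|a_i\|\le1/2$, and then $a_i+\frac12(B\cap\ker Q)\subset C_i$. Consequently
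\[
\ip{a_1-a_2}{w}>\|w'\|\ge\ip{a_1-a_2}{w'} .
\]
So $\tilde w$, which depends only on $w$, makes (\ref{eq:margin}) positive.

\emph{The input is usually admissible.} At $\tilde w=(x_\star,Ux_\star,1)$ the quantity (\ref{eq:margin}) equals $\alpha$. If $|x_\star|^2\le2$, then $\dist(L_1,L_2)\ge\alpha/3$, and so $\delta\ge\alpha/(12M)\ge\gamma$. By Lemma \ref{lem:resolvent}, $|x_\star|^2>2$ has probability at most $2^{-14}$.

\emph{Conclusion.} Take a protocol of cost $K$ and run it six times. After each run, each player uses one bit to say whether its set lies on the correct side of the output. Call an outcome bad if $|x_\star|^2>2$ or if no run succeeds. This has probability at most $2^{-14}+3^{-6}\le1/600$, and we can fix all coins so that the bound persists. The transcripts then partition $\mathrm U(n)^2$ into $N\le2^{6(K+2)}$ rectangles.

On each rectangle, compute $\tilde w=(x,y,t)$ from the first successful output, and let $\hat x$ be the projection of $x/t$ onto the ball of radius $\sqrt2$. Put $\hat x=0$ if no run succeeds. For good outcomes, $|\hat x-x_\star|\le1/8$ by (\ref{eq:reveal}). For bad ones, $|\hat x-x_\star|^2\le6+2(|x_\star|^2-1)$. Hence
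\[
\E|\hat x-x_\star|^2\le\frac1{64}+\frac6{600}+\frac{2\cdot2^{-7}}{\sqrt{600}}<\frac1{25}.
\]
By Lemma \ref{lem:resolvent}, $6(K+2)+4>\eta rn/100\ge200$. Thus $K\ge\eta rn/700$, which is at least $c\,d\min(1/\gamma,d)$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\dim X=d\ge C$ and $1/d\le\varepsilon\le c$. The optimal costs of \SEP{\varepsilon} and of \MIN{\varepsilon} both lie between $cd/\varepsilon$ and $C\kappa(X)d/\varepsilon$.
\end{corollary}

\begin{proof}
Only the lower bound for \MIN{\varepsilon} remains. The proof of Theorem \ref{thm:upper} reduces \SEP{2\varepsilon} in $X^*$ to \MIN{\varepsilon} in $X$ with $O(\log d)$ additional bits.
\end{proof}

\begin{remark}
Let $X$ be smooth. In the game of \cite{SC}, a pair $(x_1,x_2)\in C_1\times C_2$ determines a hyperplane halfway between the two points, and player $i$ is paid its distance to $C_i$. A nearest point to the opponent's choice earns at least $\delta/2$. If neither player can gain more than $\gamma/4$ by deviating, both payoffs are therefore positive and the hyperplane separates the classes. So Theorem \ref{thm:lower} also bounds the cost of announcing the hyperplane of an approximate Nash equilibrium.
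\end{remark}

\begin{remark}
For $m$ exact points in Euclidean space, a public random projection reduces the dimension to $O(\gamma^{-2}\log m)$ \cite{AV}. The cost is then independent of $d$. The proof above shows that one ellipsoidal uncertainty set per class rules out any such saving.
\end{remark}

\section{The game in infinite dimension}\label{sec:umd}

Let $X$ now be an arbitrary Banach space. A \emph{report} on a nonempty weakly compact convex set $K\subset B$ is a triple $(a,v,\sigma_K(v))$ with $a\in K$ and $v\in B^*$. It discloses one point of $K$ and one linear inequality valid on $K$. In round $t$, player 1 sends a report $(a_t,v_t,s_t)$, and then player 2 sends a report $(a'_t,v'_t,s'_t)$. We attach to them the affine functions
\[
\ell_t(x,w)=\ip{x}{v_t}-s_t+\ip{a_t}{w},\qquad\ell'_t(x,w)=\ip{x}{v'_t}-s'_t-\ip{a'_t}{w}
\]
on $Z=B\times B^*$.

A \emph{scheme} chooses each report as a function of the sender's current set and of the earlier reports. We allow the sets to change from round to round, as they do when uncertainty sets are revised. The scheme has \emph{regret at most $R$} if $\sum_{t\le T}(\ell_t+\ell'_t)\ge-R$ on $Z$, for every $T$ and every sequence of sets.

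Recall that $X$ is a UMD space if, for some and then all $p\in(1,\infty)$, there is a constant $\beta_p$ such that
\[
\Big\|\sum_{k=1}^n\epsilon_k(x_k-x_{k-1})\Big\|_{L^p}\le\beta_p\|x_n\|_{L^p}
\]
for all $X$-valued martingales $(x_k)$ and all predictable signs $\epsilon_k$. Lebesgue, Sobolev and Schatten spaces with exponent in $(1,\infty)$ are UMD. For $X=L^p$ one may take $\beta_p=\max\{p,p/(p-1)\}-1$ \cite{HNVW}.

\begin{theorem}\label{thm:umd}
\begin{enumerate}
\item If a scheme has regret at most $R$ and is run on fixed sets $C_1,C_2$, then the averages over $T$ rounds satisfy
\[
\|\bar a-\bar a'\|-R/T\ \le\ \mar(\bar v')\ \le\ \delta\ \le\ \|\bar a-\bar a'\| .
\]
\item If $X$ is a UMD space, there is a scheme with regret at most $\beta_p/2+1$.
\item If there is a scheme with finite regret, then $X$ is a UMD space.
\end{enumerate}
\end{theorem}

The proof rests on writing $q(x,w)=\ip{x}{w}$ as a difference of convex functions. In a Hilbert space, $4q=\|x+w\|^2-\|x-w\|^2$ is the identity behind Peaceman--Rachford splitting \cite{LM}. Kalton, Konyagin and Vesel\'y \cite[Theorem 2.12 and Proposition 2.15]{KKV} proved that a continuous quadratic form is a difference of continuous convex functions near the origin if and only if its symmetric operator is a UMD operator. The next lemma is a quantitative form of one direction, obtained like theirs by Burkholder's method. Related potentials underlie Sherman's area convexity \cite{She} and the online algorithms of \cite{FRS}.

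\begin{lemma}\label{lem:dc}
If $X$ is UMD, there is a function $\Phi:Z\to[0,\beta_p/2+1]$ such that $\Phi$ and $\Phi-q$ are convex.
\end{lemma}

\begin{proof}
Let $H(z)$ be the supremum of $\E\sum_k|q(z_k-z_{k-1})|$ over all finite $Z$-valued dyadic martingales $z_k=(x_k,w_k)$ starting at $z$. Since $q$ is even, the sign $\epsilon_k$ of $q(z_k-z_{k-1})$ is predictable. Hence
\[
\E\sum_k|q(z_k-z_{k-1})|=\E\Big\langle\sum_k\epsilon_k(x_k-x_{k-1}),\,w_n\Big\rangle\le\beta_p ,
\]
and $0\le H\le\beta_p$. If $z\pm u\in Z$, joining two martingales that start at $z+u$ and $z-u$ gives
\[
H(z)\ge\tfrac12\big(H(z+u)+H(z-u)\big)+|q(u)|.
\]
As $\frac12(q(z+u)+q(z-u))-q(z)=q(u)$, both functions $\pm q-H$ are midpoint convex. Being bounded, they are convex. Take $\Phi=(q-H+\beta_p+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:umd}]
For the first item, taking the infimum over $Z$ in the regret bound gives
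\[
\|\bar v+\bar v'\|+\|\bar a-\bar a'\|+\bar s+\bar s'\le R/T .
\]
Moreover $\bar s\ge\sigma_{C_1}(\bar v)\ge\sigma_{C_1}(-\bar v')-\|\bar v+\bar v'\|$ and $\bar s'\ge\sigma_{C_2}(\bar v')$. This proves the first inequality. The others hold because $\bar v'\in B^*$, $\bar a\in C_1$ and $\bar a'\in C_2$.

For the second item we use a minimax step modelled on the proof of Rockafellar's surjectivity theorem in \cite{SZ}. Let $\Psi=\Phi-q$, and let $L$ be the sum of the affine functions of the completed rounds. We maintain the inequality $\Phi+L\ge0$ on $Z$. It holds initially, and it implies the regret bound.

Let player 1 hold $K$, and fix $z=(x,w)\in Z$. The report with $v=w$ and $\ip aw=\sigma_K(w)$ has $\ell(z)=q(z)$. Therefore
\[
\inf_{z\in Z}\ \max_{(a,v)\in K\times B^*}(\Psi+L+\ell)(z)\ \ge\ \inf_Z(\Phi+L)\ \ge\ 0 .
\]
The function $(\Psi+L+\ell)(z)$ is convex in $z$. It is concave and upper semicontinuous in $(a,v)$ on $K\times B^*$, which is compact for the product of the weak and weak$^*$ topologies. By Fan's minimax theorem \cite{Fan}, a single report satisfies $\Psi+L+\ell\ge0$ on all of $Z$. Player 1 sends it.

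Let player 2 hold $K'$. For each $z$, the report with $v'=-w$ and $\ip{a'}{-w}=\sigma_{K'}(-w)$ has $\ell'(z)=-q(z)$, so that $(\Phi+L+\ell+\ell')(z)=(\Psi+L+\ell)(z)\ge0$. Since $\Phi$ is convex, the same theorem provides a single report with $\Phi+L+\ell+\ell'\ge0$ on $Z$. This restores the invariant.

For the third item, consider all possible histories of the scheme. Let $\mathcal L$ be the set of sums reached after a whole number of rounds, including the empty sum. Let $\mathcal L'$ be the set of sums reached just after a report of player 1. Define convex functions on $Z$ by
\[
\Phi=\sup_{L\in\mathcal L}(-L),\qquad\Psi=\sup_{L\in\mathcal L'}(-L).
\]
Then $0\le\Phi\le R$. Fix $z=(x,w)\in Z$. After any history, player 1 may be handed the set $\{x\}$, and every report on this set has $\ell(z)=q(z)$. Thus $\Psi(z)\ge\Phi(z)-q(z)$. Handing $\{x\}$ to player 2 forces $\ell'(z)=-q(z)$, so $\Phi(z)\ge\Psi(z)+q(z)$. Hence $q=\Phi-\Psi$ on $Z$. Both functions are bounded, and therefore continuous on the interior of $Z$. By the result of \cite{KKV} quoted above, $(x,w)\mapsto(w,x)$ is a UMD operator from $X\times X^*$ to $X^*\times X^{**}$. Its restriction to $X$ is an isomorphic embedding, so $X$ is UMD.
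\end{proof}

In a UMD space, classes at distance $\gamma$ are thus separated after $O(\beta_p/\gamma)$ reports, whatever the dimension and the number of uncertainty sets. For comparison, apply Theorem \ref{thm:lower} to any subspace of dimension $d\ge1/\gamma$. A protocol that spends $O(d\log(1/\gamma))$ bits per round needs $\Omega(1/(\gamma\log(1/\gamma)))$ rounds there.

\section{The non separable case}\label{sec:soft}

When the classes overlap, the optimistic dual in \cite{SC} is the closest point problem for two reduced convex hulls. Each player can form its own reduced hull, so Theorems \ref{thm:upper} and \ref{thm:umd} apply as they stand. Since Theorem \ref{thm:upper} allows arbitrary convex functions, it also covers the case in which both players hold examples of both classes.

\begin{corollary}
Let $\dim X=d$ and $\gamma>0$, and let the examples $(K_i,y_i)$ be divided between the players in any way, with $m$ known to both. The robust hinge loss
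\[
\frac1m\sum_{i=1}^m\ \max_{x\in K_i}\big(\gamma-y_i(\ip xw+b)\big)_+,\qquad\|w\|\le1,\quad|b|\le1,
\]
can be minimized within $\varepsilon$ at cost at most $C\kappa(X)d/\varepsilon$.
\end{corollary}

\begin{proof}
Give $X^*\times\R$ the norm $\max(\|w\|,|b|)$. Each player's part of the sum is convex and $2$-Lipschitz. In the basis of Section \ref{sec:detour}, the additional coordinate increases each of the two Gaussian means by at most $1$. So $\kappa(X^*\times\R)\le C\kappa(X)$, and Theorem \ref{thm:upper} applies.
\end{proof}

\section{Conclusion}

Solving the robust SVM game to accuracy $\varepsilon\ge1/d$ costs about $d/\varepsilon$ bits in every normed space. The order is exact for subspaces of a space of nontrivial type, and is determined within a factor $\log d$ in general. A norm can therefore be chosen to suit the data with little effect on communication. In infinite dimension, $O(1/\varepsilon)$ reports suffice in every UMD space.

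Two questions remain open. We do not know whether the factor $\kappa(X)$ can be removed. Also, the necessity of UMD is proved for schemes that tolerate changing sets, and we do not know whether the rate $1/T$ for fixed sets can hold in a larger class of spaces.

\end{document}
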